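\documentclass{article}
\usepackage{times}
\usepackage[letterpaper,textwidth=5.5in,textheight=9in,centering]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{openproblem}{Open Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\cube}[1]{\{0,1\}^{#1}}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\spn}{span}

\title{Capacity and VC Dimension of Threshold Networks\\ at Every Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

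\begin{document}
\maketitle

\begin{abstract}
A layered threshold network with widths $n_0,\dots,n_L$ has a continuum of weight settings but
computes only finitely many Boolean functions. The logarithm of their number is its
\emph{capacity}. Baldi and Vershynin found its order under a condition that excludes very unequal
widths. We remove the condition: for every architecture and every sample size, we determine the
logarithm of the growth function within a factor $O(L)$. The main step is that every subset of
$\cube n$ is a disjoint union of $O(2^n/n^2)$ hyperplane sections. It follows that one hidden layer
of $m$ units on $n$ Boolean inputs has capacity $\Theta(\min\{mn^2,2^n\})$, has VC dimension
$\Theta(\min\{nm\log(1+m),2^n\})$, and becomes universal at width $\Theta(2^n/n^2)$. In particular
its VC dimension is not linear in the number of weights, which answers a question of Maass. At
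subexponential widths we also find the leading constant. The VC dimension is
$(1+o(1))\,nm\log_2m$ for one hidden layer, and $(1+o(1))\sum_k n_{k-1}n_k\log_2n_k$ at any fixed
depth. This holds for Boolean and for real inputs, and it closes the factor of two left by Sakurai
in 1993.
\end{abstract}

\section{Introduction}

The size of a neural network is usually reported as its number of weights. For learning, that
number is only part of the answer, because a weight has no fixed worth in bits. Its worth depends on
how many different inputs reach its layer and on how much of its effect survives the layers above.
What a learner has to distinguish are the functions the network computes, and we count these
directly.

A \emph{threshold function} has the form $h(x)=\one[\langle w,x\rangle+w_0\ge0]$. An
\emph{architecture} $\nn=(n_0,\dots,n_L)$ has $n_0$ inputs and $L$ layers. Layer $k$ consists of
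$n_k\ge1$ units, each computing a threshold function of layer $k-1$. Let $\FF(\nn)$ be the set of
maps $\cube{n_0}\to\cube{n_L}$ obtained as the real weights vary. With all logarithms in base two,
put
\[
C(\nn;N):=\max_{X\subseteq\cube{n_0},\ |X|\le N}\ \log\bigl|\{f|_X:f\in\FF(\nn)\}\bigr|,
\qquad C(\nn):=\log|\FF(\nn)| .
\]
The first quantity is the logarithm of the \emph{growth function}, and the second is the
\emph{capacity}. When $n_L=1$, we write $\VC(\nn)$ for the size of the largest subset of
$\cube{n_0}$ on which the network realizes every labelling. We write $\VC_\R(\nn)\ge\VC(\nn)$ for
the same quantity with inputs in $\R^{n_0}$.

\paragraph{What is classical and what is added.} Our upper bounds use the classical method of
counting one unit at a time \citep{cover1965,baum1989}. The question is whether the functions so
counted are really different at the output. This is hardest to show when a wide layer is read by a
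single unit, and three problems have remained there. The capacity formula of \citet{baldi2019}
does not cover layers that are too wide relative to earlier ones. \citet{maass1994,maass1995} asked
whether one hidden layer on Boolean inputs has VC dimension linear in the number of weights. For
real inputs, the upper and lower bounds of \citet{sakurai1993} differ by a factor of two. We
address all three:
\emph{(i)} we partition any subset of the cube into an optimal number of hyperplane sections, up
to a constant factor (Theorem~\ref{thm:flats}), which gives the width at which one hidden layer
becomes universal (Corollary~\ref{cor:universal});
\emph{(ii)} we determine $C(\nn;N)$ within a factor $O(L)$ with no condition on the widths or on
$N$ (Theorem~\ref{thm:growth}), and with it the order of the capacity and of the VC dimension at
every fixed depth (Corollary~\ref{cor:formulas});
\emph{(iii)} we show that at subexponential widths the counting bound on the VC dimension is
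asymptotically exact, already on Boolean inputs (Theorem~\ref{thm:sharp}).
The body states the results and explains the constructions. Appendix~\ref{app:proofs} contains the
complete proofs.

\paragraph{Related work.} Four lines of work bear on these results.
{\bf 1.} \textit{Capacity of layered networks.} \citet{baldi2019} proved that $C(\nn)$ has order
$\sum_k\min(n_0,\dots,n_{k-1})\,n_{k-1}n_k$, provided $n_j$ exceeds a constant multiple of
$\log(Ln_k)$ whenever $j<k$. Their constants do not depend on the depth, whereas ours do. We use
versions of their devices for spreading an input over a wider layer and for letting different
layers serve different inputs.
{\bf 2.} \textit{VC dimension.} A threshold network with $W$ weights has VC dimension
$O(W\log W)$ \citep{baum1989}. For one hidden layer, lower bounds of order $W$ are due to
\citet{baum1988} and, on Boolean inputs, to \citet{bartlett1993}. \citet{maass1994} reached order
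$W\log W$ on Boolean inputs with at least two hidden layers. \citet{sakurai1993} reached it with
one hidden layer on real inputs, with leading term $\frac12nm\log m$ against an upper bound
$nm\log m$. See \citet[Ch.~6]{anthony1999} for an account, and \citet{csikos2019} for unions of
halfspaces in real space. Storing a permutation in the weights that leave a one-hot input is an
idea from the constructions of Maass and Sakurai, and we use it in Section~\ref{sec:sharp}.
Memorizing \emph{every} well-separated data set is a different problem \citep{vershynin2020}.
{\bf 3.} \textit{Circuit synthesis and graph decompositions.} Without a depth restriction,
$\Theta(\sqrt{2^n/n})$ threshold gates are needed for the hardest Boolean function
\citep{nechiporuk1964,lupanov1973}. Theorem~\ref{thm:flats} uses the decomposition of a matrix into
rectangles due to \citet{lupanov1956}. \citet{pudlak1994} cover every $n\times n$ bipartite graph by
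$O(n/\log n)$ vertex-disjoint unions of bicliques, and such unions are hyperplane sections in
one-hot coordinates \citep[cf.][]{avraham2024}. Their theorem therefore already implies a
superlinear VC dimension at width $m$ of order $n/\log n$, although we have not seen this
consequence stated. It does not give the full range of widths or the leading constant.
{\bf 4.} \textit{Hyperplanes and the cube.} \citet{odlyzko1988} showed that the span of random sign
vectors, if there are not too many, usually contains no further sign vector apart from their
negatives. We need a similar statement inside an arbitrary exponentially sparse set, and we use his
dimension count. \citet{aaronson2021} placed the number of hyperplanes needed to cover the worst
subset of the cube exactly between orders $2^n/n^2$ and $2^n/n$. Theorem~\ref{thm:flats} shows that
the smaller order is the right one.

\section{Preliminaries: flats and direct sums}\label{sec:prelim}

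By the function-counting theorem \citep{cover1965}, the number of threshold functions on $M$ points
of $\R^a$ is at most
\begin{equation}\label{eq:cover}
\sum_{i\le a+1}\binom Mi\ \le\ \Bigl(e\Bigl(1+\frac M{a+1}\Bigr)\Bigr)^{a+1}\ \le\ 2^{\,5a\log(2+M/a)} .
\end{equation}
Constants, single coordinates and conjunctions of literals are threshold functions. In particular a
layer can copy bits from the layer below.

\begin{definition}[Flat, direct sum]
A \emph{flat} is the zero set in $\cube d$ of a real affine function. The empty set is allowed. The
\emph{direct sum} of $s$ copies of $X\subseteq\cube D$ is
\[
sX:=\{\ee_u\otimes(1,x):u\in[s],\ x\in X\}\subseteq\cube{s(D+1)} .
\]
Here $\ee_u$ is a unit vector, so $(1,x)$ occupies the $u$th group of coordinates and the other
groups are zero.
\end{definition}

\begin{proposition}[Basic operations]\label{prop:basic}
\emph{(a)} A set $A\subseteq\cube d$ is a flat if and only if its affine hull contains no other point
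of the cube.
\emph{(b)} A Cartesian product of two flats is a flat.
\emph{(c)} On a finite set, the indicator of the zero set of an affine function is a difference of
two threshold functions.
\emph{(d)} For any threshold functions $h_1,\dots,h_s$ on $X$, some threshold function on $sX$ equals
$h_u$ on the $u$th copy for every $u$.
\end{proposition}

\begin{example}[A rectangle in four dimensions]\label{ex:rect}
The sets $Y=\{00,11\}$ and $Z=\{01,10\}$ are flats. Their product is the zero set of
$\varphi(y,z)=(y_1-y_2)+2(z_1+z_2-1)$, so two hidden units compute its indicator as
$\one[\varphi\ge0]-\one[\varphi\ge1]$. The set $\{00,01,10\}$ is not a flat, because its affine hull
contains $11$.
\end{example}

\section{Shallow Model: Representing every Boolean function}\label{sec:shallow}

A hyperplane in $\R^d$ has $d$ degrees of freedom, so it can be passed through about $d$ prescribed
points. Example~\ref{ex:rect} shows how it can do more. In a product of flats the dimensions add
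while the sizes multiply, so one flat can hold order $d^2$ points. The next theorem says that every
set can be assembled almost entirely from such products.

\begin{theorem}[Partition into flats]\label{thm:flats}
There is an absolute constant $K\ge1$ with the following properties.
\emph{(i)} For every $d\ge0$, every $A\subseteq\cube d$ is a disjoint union of at most
$K2^d/(d+1)^2$ flats.
\emph{(ii)} For every $\eta\in(0,1]$ and $d\ge d_0(\eta)$, every $A\subseteq\cube d$ with
$|A|\le\eta2^d$ is a disjoint union of at most $K\sqrt\eta\,2^d/d^2$ flats.
\end{theorem}

We read $A$ as a matrix with rows $y$ and columns $z$. We cut the columns into blocks of size
$\Theta(d)$ and group the rows that have the same pattern on a block. This produces rectangles, but
their sides need not be flats. The rows with a given pattern form an exponentially sparse set over
which we have no control. We show that \emph{any} subset of $\cube p$ splits into flats of
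$\lfloor p/100\rfloor$ points, apart from at most $2^{0.94p}$ leftovers
(Appendix~\ref{app:flats}). Part (ii) will be used in Section~\ref{sec:sharp} to correct errors.

\begin{corollary}[Universal width]\label{cor:universal}
The least $m$ for which the architecture $(n,m,1)$ computes every Boolean function of $n$ variables
is $\Theta(2^n/n^2)$.
\end{corollary}

For the upper bound, apply Theorem~\ref{thm:flats}(i) to $f^{-1}(1)$ and spend two units on each
flat. For the lower bound, \eqref{eq:cover} gives $C(n,m,1)=O(mn^2)$, and this must reach $2^n$.

\begin{remark}[ReLU units]
The construction writes $f$ exactly as a signed sum of threshold functions. On a finite set, a
threshold function is a difference of two ReLUs. Hence $O(2^n/n^2)$ hidden ReLUs and a linear output
also represent every Boolean function exactly.
\end{remark}

\section{Deep Model: Counting the functions at every width}\label{sec:deep}

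Two bottlenecks limit what layer $k$ can contribute, one below it and one above it. Put
\[
m_k:=\min(n_0,\dots,n_{k-1}),\qquad r_k:=\min(n_k,\dots,n_L),\qquad N_k:=\min(N,2^{m_k}).
\]
On a sample of size $N$, at most $N_k$ different vectors enter layer $k$, and at most $r_k$ bits
about each of them reach the output. Together with \eqref{eq:cover}, this suggests crediting the
layer with
\[
\kappa_k:=\min\Bigl\{\,n_{k-1}n_k\log\Bigl(2+\frac{N_k}{n_{k-1}}\Bigr),\ \ r_kN_k\Bigr\}
\]
bits. Each layer can attain this amount, up to a constant factor.

\begin{theorem}[Growth function]\label{thm:growth}
There is an absolute constant $c>0$ such that, for every architecture and every $N\ge1$,
\[
c\max_{1\le k\le L}\kappa_k\ \le\ C(\nn;N)\ \le\ 5\sum_{k=1}^L\kappa_k .
\]
\end{theorem}

For the lower bound we present layer $k$ with a direct sum of cubes. Their dimension is chosen so
that the sum has about $N_k$ points and fits into $n_{k-1}$ coordinates. Theorem~\ref{thm:flats}
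then applies in all the cubes at once, by Proposition~\ref{prop:basic}(d). The proof is in
Appendix~\ref{app:growth}.

\begin{corollary}[Capacity and VC formulas]\label{cor:formulas}
For every architecture, with $n_L=1$ in the second formula,
\begin{align*}
C(\nn)&=\Theta_L\Bigl(\sum_{k=1}^L\min\bigl\{n_{k-1}n_k\log(2+2^{m_k}/n_{k-1}),\ r_k2^{m_k}\bigr\}\Bigr),\\
\VC(\nn)&=\Theta_L\Bigl(\sum_{k=1}^L\min\bigl\{n_{k-1}n_k\log(1+n_k),\ 2^{m_k}\bigr\}\Bigr).
\end{align*}
In particular, for all $n,m\ge1$,
\[
C(n,m,1)=\Theta\bigl(\min\{mn^2,2^n\}\bigr),\qquad
\VC(n,m,1)=\Theta\bigl(\min\{nm\log(1+m),2^n\}\bigr).
\]
\end{corollary}

The architecture $(n,m,1)$ has $\Theta(nm)$ weights. Its VC dimension is therefore superlinear in
the number of weights exactly when $m\to\infty$ and $nm=o(2^n)$.

\begin{example}[An exponentially wide layer]
Take $\nn=(n,\lfloor2^n/n\rfloor,2^n)$. The expression of Baldi and Vershynin has order $4^n$ here,
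and so does the length of the truth table. The capacity has order only $4^n(\log n)/n$. So the
general formula is not simply theirs truncated at the trivial bound.
\end{example}

\section{Adversarial Model: Arbitrary labels and the exact VC dimension}\label{sec:sharp}

A flat uses two units with the same weight vector, so half of the weights store nothing. To reach
the counting bound we must use units one at a time. A single unit, however, is active on a whole
halfspace, and its unwanted part has to be cancelled. We arrange for all these parts to add up to a
linear function of the input, which a few extra units can subtract.

\begin{example}[A staircase]\label{ex:stair}
Index the points by a row $i$, a block $\beta\in\{0,1,2,3\}$ and a position $j\in\{1,2\}$. Encode
$i$ and $j$ by unit vectors and $\beta$ in binary. Give four units the patterns
$w_1,\dots,w_4=00,01,10,11$. In each row choose a bijection $\pi_i$ from units to blocks, and let
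\[
h_t(i,\beta,j)=\one[\pi_i(t)+w_t(j)-\beta-1\ge0].
\]
Unit $t$ equals $1$ before block $\pi_i(t)$, writes its pattern on that block, and equals $0$ after
it. Whatever the bijection, exactly $3-\beta$ units pass beyond block $\beta$. Hence
$\sum_th_t+\beta-3$ displays the four patterns in the order chosen for row $i$.
\end{example}

With $B$ units and $B$ blocks, the $B$ weights of a row store $\log B!\sim B\log B$ bits. This is the
right rate, but it does not yet shatter anything, since an adversary may request the same pattern on
every block. We therefore let each unit write different patterns on different blocks. A greedy
matching then fits all but a small fraction of any labelling, and Theorem~\ref{thm:flats}(ii)
repairs the rest with a small fraction of the units.

\begin{proposition}[Storage at the optimal rate]\label{prop:store}
For every $\varepsilon>0$ and all sufficiently large $m$, there are $D=O_\varepsilon(\log m)$, a set
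$X\subseteq\cube D$ with
\[
|X|\ \ge\ (1-\varepsilon)(D+1)\,m\log m ,
\]
and real numbers $c_1,\dots,c_m$ with the following property. Every $f:X\to\{0,1\}$ equals
$\sum_{t=1}^mc_th_t$ for some threshold functions $h_1,\dots,h_m$.
\end{proposition}

The proof is in Appendix~\ref{app:store}. The coefficients do not depend on $f$, so the property
passes to direct sums of $X$. This gives our last result (proof in Appendix~\ref{app:sharp}).

\begin{theorem}[Exact asymptotics of the VC dimension]\label{thm:sharp}
\emph{(i)} If $m\to\infty$ and $\log m=o(n)$, then both $\VC(n,m,1)$ and $\VC_\R(n,m,1)$ equal
\[
(1+o(1))\,nm\log m .
\]
\emph{(ii)} Fix $L\ge2$ and let $n_L=1$. Let $n_-$ and $n_+$ be the least and greatest of
$n_0,\dots,n_{L-1}$. If $n_-\to\infty$ and $\log n_+=o(n_-)$, then both $\VC(\nn)$ and
$\VC_\R(\nn)$ equal
\[
(1+o(1))\sum_{k=1}^{L-1}n_{k-1}n_k\log n_k .
\]
\end{theorem}

\begin{openproblem}\label{op:constant}
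Is the universal width in Corollary~\ref{cor:universal} equal to $(1+o(1))2^n/n^2$?
\end{openproblem}

\section{Concluding remarks}

At fixed depth, the order of the capacity of a threshold network is set by the function-counting
bound and by the narrowest layers below and above each layer. Nothing else limits it at any width.
At subexponential widths, a weight entering a layer of $m$ units is worth asymptotically $\log_2m$
arbitrary labels, and real inputs do not improve on Boolean ones. Two questions remain. Our
constants depend on the depth, so we do not determine the capacity of networks that are both very
deep and very unevenly wide. At exponential widths we obtain only the order, because the staircase
spends almost all input coordinates on one-hot rows. Open Problem~\ref{op:constant} is the extreme
case of this second question.

\begin{thebibliography}{99}\small

\bibitem[Aaronson et~al.(2021)]{aaronson2021}
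J.~Aaronson, C.~Groenland, A.~Grzesik, T.~Johnston, and B.~Kielak.
Exact hyperplane covers for subsets of the hypercube. \emph{Discrete Mathematics}, 344, 2021.

\bibitem[Anthony and Bartlett(1999)]{anthony1999}
M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}.
Cambridge University Press, 1999.

\bibitem[Avraham and Yehudayoff(2024)]{avraham2024}
D.~Avraham and A.~Yehudayoff. On blocky ranks of matrices. \emph{Computational Complexity}, 33, 2024.

\bibitem[Baldi and Vershynin(2019)]{baldi2019}
P.~Baldi and R.~Vershynin. The capacity of feedforward neural networks.
\emph{Neural Networks}, 116:288--311, 2019.

\bibitem[Bartlett(1993)]{bartlett1993}
P.~L. Bartlett. Vapnik--Chervonenkis dimension bounds for two- and three-layer networks.
\emph{Neural Computation}, 5:371--373, 1993.

\bibitem[Baum(1988)]{baum1988}
E.~B. Baum. On the capabilities of multilayer perceptrons. \emph{Journal of Complexity},
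4:193--215, 1988.

\bibitem[Baum and Haussler(1989)]{baum1989}
E.~B. Baum and D.~Haussler. What size net gives valid generalization?
\emph{Neural Computation}, 1:151--160, 1989.

\bibitem[Cover(1965)]{cover1965}
T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with
applications in pattern recognition. \emph{IEEE Transactions on Electronic Computers},
14:326--334, 1965.

\bibitem[Csik\'os et~al.(2019)]{csikos2019}
M.~Csik\'os, N.~H. Mustafa, and A.~Kupavskii. Tight lower bounds on the VC-dimension of geometric
set systems. \emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem[Lupanov(1956)]{lupanov1956}
O.~B. Lupanov. On rectifier and switching-and-rectifier schemes.
\emph{Doklady Akademii Nauk SSSR}, 111:1171--1174, 1956.

\bibitem[Lupanov(1973)]{lupanov1973}
O.~B. Lupanov. On the synthesis of circuits from threshold elements.
\emph{Problemy Kibernetiki}, 26:109--140, 1973.

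\bibitem[Maass(1994)]{maass1994}
W.~Maass. Neural nets with superlinear VC-dimension. \emph{Neural Computation}, 6:877--884, 1994.

\bibitem[Maass(1995)]{maass1995}
W.~Maass. Vapnik--Chervonenkis dimension of neural nets. In \emph{The Handbook of Brain Theory and
Neural Networks}. MIT Press, 1995.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics},
pages 148--188. Cambridge University Press, 1989.

\bibitem[Nechiporuk(1964)]{nechiporuk1964}
E.~I. Nechiporuk. The synthesis of networks from threshold elements.
\emph{Problemy Kibernetiki}, 11:49--62, 1964.

\bibitem[Nisan and Wigderson(1994)]{nisan1994}
N.~Nisan and A.~Wigderson. Hardness vs randomness. \emph{Journal of Computer and System Sciences},
49:149--167, 1994.

\bibitem[Odlyzko(1988)]{odlyzko1988}
A.~M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors.
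\emph{Journal of Combinatorial Theory, Series A}, 47:124--133, 1988.

\bibitem[Pudl\'ak and R\"odl(1994)]{pudlak1994}
P.~Pudl\'ak and V.~R\"odl. Some combinatorial-algebraic problems from complexity theory.
\emph{Discrete Mathematics}, 136:253--279, 1994.

\bibitem[Sakurai(1993)]{sakurai1993}
A.~Sakurai. Tighter bounds of the VC-dimension of three-layer networks.
In \emph{Proceedings of the World Congress on Neural Networks}, volume~3, pages 540--543, 1993.

\bibitem[Vershynin(2020)]{vershynin2020}
R.~Vershynin. Memory capacity of neural networks with threshold and ReLU activations.
arXiv:2001.06938, 2020.

\end{thebibliography}

\appendix

\section{Full proofs}\label{app:proofs}

Besides \eqref{eq:cover}, we use the Sauer--Shelah lemma and two standard concentration
inequalities \citep{mcdiarmid1989}.
\begin{itemize}
\item \emph{Bounded differences.} Suppose $\Delta$ is a function of $\ell$ independent variables,
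and changing one variable changes it by at most $1$. Then
$\Pr[\Delta\le\E\Delta-t]\le e^{-2t^2/\ell}$ for $t\ge0$.
\item \emph{Azuma--Hoeffding.} Suppose at most $B$ random variables take values in $[0,\ell]$, and
each has conditional mean at most $\mu$ given the past. Then their sum exceeds $B\mu+t$ with
probability at most $e^{-2t^2/(B\ell^2)}$ for $t\ge0$.
\end{itemize}
We write $\binom b{\le k}=\sum_{i\le k}\binom bi$.

\subsection{Basic operations (Proposition~\ref{prop:basic})}

\begin{proof}
(a) An affine function that vanishes on $A$ vanishes on its affine hull, which gives one direction.
For the other, consider the vector space of affine functions vanishing on $A$. For each cube point
outside the hull, the functions that also vanish there form a proper subspace. Finitely many proper
subspaces do not cover a real vector space.

(b) Let $Y$ and $Z$ be the zero sets of $\varphi$ and $\psi$. For large $M$, the zero set of
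$\varphi(y)+M\psi(z)$ in the product cube is $Y\times Z$.

(c) If $\gamma>0$ is at most every positive value of $\varphi$ on the set, then
$\one[\varphi=0]=\one[\varphi\ge0]-\one[\varphi\ge\gamma]$.

(d) Place the bias and the weights of $h_u$ on the $u$th group of coordinates.
\end{proof}

\subsection{Partition into flats (Theorem~\ref{thm:flats})}\label{app:flats}

In the two lemmas below, $p$ exceeds a sufficiently large absolute constant. Let $\vec1$ be the
all-ones vector. Call $Y\subseteq\cube p$ \emph{spread} if
\begin{enumerate}
\item $\vec1$ and the elements of $Y$ are linearly independent,
\item every nonzero vector in their span has more than $p/10$ nonzero coordinates, and
\item $Y$ is a flat.
\end{enumerate}
The empty set is spread.

\begin{lemma}[Extension]\label{lem:extend}
If $Y$ is spread and $|Y|\le p/100$, then $Y\cup\{y\}$ is spread for all but at most $2^{0.92p}$
points $y\in\cube p$.
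\end{lemma}

\begin{proof}
Let $U=\spn(\{\vec1\}\cup Y)$ and $u=\dim U\le p/100+1$. A subspace of dimension $j$ projects
injectively onto some $j$ coordinates. It therefore contains at most $2^j$ points of $\cube p$ and
at most $3^j$ points of $\{-1,0,1\}^p$.

\emph{Step 1 (points close to $U$).} Call $y$ \emph{close} if it differs from some vector of $U$ in
at most $p/10$ coordinates. Then $y\in U+\R^I$ for a set $I$ of $\lfloor p/10\rfloor$ coordinates.
There are at most $2^{0.47p}$ such sets. So the number of close points is at most
$2^{0.47p}\,2^{u+p/10}\le2^{0.58p+1}$. If $y$ is not close, then $Y\cup\{y\}$ satisfies conditions
1 and~2.

\emph{Step 2 (points that create another cube point).} Suppose $y$ is not close and $Y\cup\{y\}$ is
not a flat. Then some cube point $y'\notin Y\cup\{y\}$ is an affine combination of $Y\cup\{y\}$.
Write it as
\[
y'=ay+v,\qquad v\in\spn Y .
\]
Since $Y$ is a flat, $a\ne0$. We count the possible $y$ in three cases.

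If $a=1$, then $v=y'-y$ is a nonzero vector of $U\cap\{-1,0,1\}^p$. It determines $y$ on its
support, which has more than $p/10$ coordinates. This leaves at most $3^u2^{0.9p}$ choices of $y$.

If $a=-1$, then $v-\vec1=y+y'-\vec1$ lies in $U\cap\{-1,0,1\}^p$. It is nonzero because
$\vec1\notin\spn Y$. It also determines $y$ on its support, so again there are at most
$3^u2^{0.9p}$ choices.

If $a\notin\{-1,0,1\}$, the four possible values $0,1,-a,1-a$ of $v_i=y'_i-ay_i$ are distinct. Hence
the pair $(a,v)$ determines $y$, and it suffices to count these pairs. Fix a set $J$ of $u$
coordinates onto which $U$ projects bijectively. Let $Tx$ be the vector of $U$ that agrees with $x$
on $J$. The map $T$ is linear and fixes $v$, so
\[
v=Ty'-aTy,\qquad y'-Ty'=a(y-Ty).
\]
Since $y\notin U$, some index $i$ has $y_i\ne(Ty)_i$. The data $y|_J$, $y'|_J$, $i$, $y_i$, $y'_i$
determine $a$ by the second equation and then $v$ by the first. This leaves at most $4p\cdot4^u$
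choices.

Altogether at most $2^{0.58p+1}+2\cdot3^u2^{0.9p}+4p\cdot4^u$ points fail. Since
$3^u\le3\cdot2^{0.016p}$, this is at most $2^{0.92p}$ for large $p$.
\end{proof}

\begin{lemma}[Blocks]\label{lem:blocks}
Let $1\le k\le b$ satisfy $\binom b{\le k}\le2^{p/100}$. Every subset of $\cube p$ can be partitioned
into blocks of exactly $b$ points and a remainder of at most $2^{0.94p}$ points, in such a way that
any at most $k$ points of a block form a flat.
\end{lemma}

\begin{proof}
The hypothesis gives $k\le p/100$ and $b\le2^{p/100}$. While more than $2^{0.94p}$ points remain,
build a block one point at a time, keeping all its subsets of size at most $k$ spread. A new point
must avoid the points already in the block. It must also avoid the exceptions of
Lemma~\ref{lem:extend} for each of the at most $2^{p/100}$ current subsets of size less than $k$.
This excludes at most $2^{0.01p}+2^{0.93p}<2^{0.94p}$ points, so the block can be completed.
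\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flats}]
We prove (ii) first. Write points as $(y,z)\in\cube p\times\cube q$, with $p=\lfloor d/2\rfloor$ and
$q=d-p$. Put
\[
k=\lfloor\sqrt\eta\,d/1000\rfloor,\qquad b=\lceil k/\eta\rceil,\qquad k'=\lfloor p/100\rfloor .
\]
For large $d$ we have $k\ge\sqrt\eta\,d/2000$ and $k'\ge d/400$. Since
$\sqrt\eta\log(2e/\eta)\le3$ on $(0,1]$,
\[
\binom b{\le k}\le(eb/k)^k\le(2e/\eta)^k\le2^{3d/1000}\le2^{p/100}.
\]

\emph{Step 1 (columns).} Apply Lemma~\ref{lem:blocks} to all of $\cube q$, with parameters $k$ and
$b$. At most $2^{p+0.94q}$ points of $A$ have their $z$ in the remainder. We take these as
singletons, which are flats.

For each $y$ and each block $Z_0$, split $\{z\in Z_0:(y,z)\in A\}$ into as few nonempty
\emph{pieces} of size at most $k$ as possible. Every piece is a flat. The number of pairs $(y,Z)$
in which $Z$ is a piece of $y$ is at most
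\[
\frac{|A|}k+\frac{2^d}b\ \le\ \frac{2\eta\,2^d}k .
\]
The number of different sets that occur as pieces is at most $2^q\binom b{\le k}\le2^{q+0.01p}$.

\emph{Step 2 (rows).} For each such set $Z$, let $A_Z$ consist of those $y$ that have $Z$ as a piece.
Apply Lemma~\ref{lem:blocks} to $A_Z$, with both parameters equal to $k'$. This splits $A_Z$ into
flats of size $k'$ and at most $2^{0.94p}$ singletons. For each resulting part $Y$, the product
$Y\times Z$ is a flat by Proposition~\ref{prop:basic}(b).

\emph{Step 3 (the count).} These products and the singletons of Step~1 partition $A$. Their number
is at most
\[
\frac{2\eta\,2^d}{kk'}+2^{q+0.95p}+2^{p+0.94q}
\ \le\ 1.6\cdot10^6\sqrt\eta\,\frac{2^d}{d^2}+2^{d+1-0.05p}.
\]
For $d\ge d_0(\eta)$ this is at most $2\cdot10^6\sqrt\eta\,2^d/d^2$, which proves (ii). For (i), take
$\eta=1$ when $d\ge d_0(1)$, use singletons for smaller $d$, and enlarge $K$.
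\end{proof}

\subsection{The growth function (Theorem~\ref{thm:growth})}\label{app:growth}

Call a $\{0,1\}$-valued function a \emph{$t$-sum} if it equals $\sum_{j=1}^t(h_j-h'_j)$ for some
threshold functions $h_j,h'_j$. Put $c_0=1/(2K+2)$.

\begin{lemma}[One layer]\label{lem:layer}
Let $a\ge1$ and $1\le M\le2^a$ be integers. There are $d\ge0$ and a power of two $s$, with
$s(d+1)\le a$ and $s2^d\le M$, such that for every $t\ge1$ the logarithm of the number of $t$-sums on
$s\cube d$ is at least
\[
c_0\min\{at\log(2+M/a),\ M\}.
\]
\end{lemma}

\begin{proof}
Let $G$ be the number of $t$-sums on $\cube d$. A disjoint union of at most $t$ flats is a $t$-sum.
By Theorem~\ref{thm:flats}(i), each of the $2^{2^d}$ Boolean functions on $\cube d$ is therefore a
sum of $\lceil K2^d/(t(d+1)^2)\rceil$ many $t$-sums. Hence
\[
\log G\ \ge\ \frac{2^d}{K2^d/(t(d+1)^2)+1}\ \ge\ 2c_0\min\{t(d+1)^2,2^d\}.
\]
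By Proposition~\ref{prop:basic}(d), there are at least $G^s$ many $t$-sums on $s\cube d$.

Let $\mu=\min(\lfloor\log M\rfloor,a-1)$, so that $M/2\le2^\mu\le M$. Let $d\ge0$ be least with
$(d+1)2^{\mu-d}\le a$. The value $\mu$ satisfies this inequality, so $d\le\mu$. Put $s=2^{\mu-d}$.

If $d=0$, then $s\log G\ge2c_0s\ge c_0M$, as required. If $d\ge1$, minimality gives $sd>a/2$. Also
$M/a\le2^{d+1}/(d+1)\le2^d$, so $\log(2+M/a)\le d+1$. Thus $s(d+1)^2\ge\frac a2\log(2+M/a)$.
Together with $s2^d\ge M/2$, this gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
\emph{Upper bound.} Fix $X$ with $|X|\le N$. Let $\Pi_j$ be the number of maps $X\to\cube{n_j}$
computed by the first $j$ layers, with $\Pi_0=1$. Each map counted by $\Pi_{k-1}$ factors through
all earlier layers, so its image has at most $N_k$ points.

If the first term attains the minimum in $\kappa_k$, then \eqref{eq:cover} gives
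$\Pi_k\le2^{5\kappa_k}\Pi_{k-1}$. Otherwise choose $j\ge k$ with $n_j=r_k$. The values of layer $j$
are a function on that image, so $\Pi_j\le2^{r_kN_k}\Pi_{k-1}=2^{\kappa_k}\Pi_{k-1}$. In both cases
we pass from layer $k-1$ to a higher layer at a cost of at most $5\kappa_k$ bits. Start at layer $0$
and repeat until layer $L$ is reached. No index $k$ is used twice.

\emph{Lower bound.} Fix $k$, and write $a=n_{k-1}$, $b=n_k$, $r=r_k$ and $M=N_k\le2^a$. Take
$Y=s\cube d$ from Lemma~\ref{lem:layer}, and write $|Y|=2^\mu\le M$. Unused coordinates and units
are set to zero.

We first make $Y$ appear in layer $k-1$. If $k=1$, take $X=Y$. If $k\ge2$, take $X=\cube\mu$. Since
$\mu\le m_k$, layers $1,\dots,k-2$ can copy these bits. Layer $k-1$ reads them as a pair
$(u,x)\in[s]\times\cube d$ and outputs $\ee_u\otimes(1,x)$. Each of these coordinates is a
conjunction of literals. In either case $|X|\le N$.

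Suppose $b\ge2r$, which forces $k<L$. Put $t=\lfloor b/(2r)\rfloor\ge b/(4r)$, and select $r$
disjoint groups of $2t$ units in layer $k$. Then $r$ units of layer $k+1$ can output any $r$ many
$t$-sums on $Y$, and the later layers can copy them. Therefore
\[
C(\nn;N)\ge rc_0\min\{at\log(2+M/a),M\}\ge c_0\kappa_k/4 .
\]

Suppose instead that $b<2r$. Let $r$ units of layer $k$ compute arbitrary threshold functions on
$Y$, and copy them to the output. A $1$-sum is determined by two threshold functions, so the number
of threshold functions on $Y$ is at least the square root of the number of $1$-sums. Therefore
\[
C(\nn;N)\ge\tfrac12rc_0\min\{a\log(2+M/a),M\}\ge c_0\kappa_k/4 . \qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:formulas}}

\begin{proof}
The capacity formula is Theorem~\ref{thm:growth} with $N=2^{n_0}$. For the VC formula, every $r_k$
equals $1$. Let $\nu_k$ be its $k$th summand.

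\emph{Lower bound.} Fix $k$, write $a=n_{k-1}$ and $b=n_k$, and take $N=\lfloor\nu_k\rfloor\ge1$.
Then $N_k=N$. We claim that $ab\log(2+N/a)\ge N$. This is clear if $N<ab$. If $N\ge ab$, the left
side is at least $ab\log(1+b)\ge N$. So $\kappa_k=N$ and $C(\nn;N)\ge cN$. By the Sauer--Shelah lemma,
$2^{cN}\le\binom N{\le\VC(\nn)}$, which gives $\VC(\nn)=\Omega(N)=\Omega(\nu_k)$.

\emph{Upper bound.} If $N$ points are shattered, then $N\le5\sum_k\kappa_k$, so $N\le5L\kappa_k$ for
some $k$. For this $k$ we have $N\le5L\,2^{m_k}$. Moreover $x=N/n_{k-1}$ satisfies
$x\le5Ln_k\log(2+x)$, so $x=O_L(n_k\log(1+n_k))$. Hence $N=O_L(\nu_k)$.

For $(n,m,1)$ we have $\log(2+2^n/n)=\Theta(n)$, and in both formulas the summand $k=2$ is at most a
constant times the summand $k=1$.
\end{proof}

\subsection{Storage at the optimal rate (Proposition~\ref{prop:store})}\label{app:store}

A unit will hold a table $w\in\cube{[\ell]\times[Q]}$. Block $\beta$ has a \emph{selector}
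$\sigma_\beta\in[Q]^\ell$, and it reads from the table the pattern
\[
w[\beta]:=\bigl(w(j,\sigma_\beta(j))\bigr)_{j\in[\ell]}\in\cube\ell .
\]
The selectors will have small pairwise overlaps, as in the designs of \citet{nisan1994}.

\begin{lemma}[A random table nearly fits some block]\label{lem:fit}
Suppose that any two selectors agree in at most $\delta\ell$ positions, where $\delta\ell\ge1$. Fix a
set of at least $2^\ell$ blocks and a target $f_\beta\in\cube\ell$ for each of them. For a uniformly
random table $w$, let $\Delta$ be the least Hamming distance between $w[\beta]$ and $f_\beta$ over
these blocks. Then $\E\Delta\le\sqrt\delta\,\ell$.
\end{lemma}

\begin{proof}
Discarding blocks can only increase $\Delta$, so assume there are exactly $2^\ell$. Let $Z$ count
the blocks with $w[\beta]=f_\beta$. Then $\E Z=1$. Two different blocks together read at least
$2\ell-\delta\ell$ different entries of $w$, so $\E Z^2\le1+2^{\delta\ell}\le2^{2\delta\ell}$. By
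Cauchy--Schwarz,
\[
\Pr[\Delta=0]=\Pr[Z>0]\ge2^{-2\delta\ell}\ge e^{-2\delta\ell}.
\]
The $\ell$ vectors $w(j,\cdot)$ are independent, and changing one of them changes $\Delta$ by at
most $1$. The bounded-differences inequality with $t=\E\Delta$ gives
$\Pr[\Delta=0]\le e^{-2(\E\Delta)^2/\ell}$. Comparing the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:store}]
It suffices to prove the statement with $1-5\varepsilon$ in place of $1-\varepsilon$, for
$\varepsilon<1/5$.

\emph{Step 1 (parameters).} With $K$ from Theorem~\ref{thm:flats}, fix the constants
\[
\eta=\Bigl(\frac{\varepsilon^2}{64K}\Bigr)^2,\qquad \delta=\frac{\eta^2}9,\qquad
Q=\lceil2^{3/\delta}\rceil .
\]
For large $m$, put
\begin{gather*}
B=\lfloor(1-\varepsilon)m\rfloor,\qquad \ell=\lfloor\log B-\log\log B\rfloor,\\
d=\lceil\log B\rceil+\lceil\log\ell\rceil,\qquad P=\lceil d/\varepsilon\rceil .
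\end{gather*}
Both $\ell$ and $d$ are $(1+o(1))\log m$. Also $\ell\le d$, $2^\ell\le B/\log B$, and
$B\ell\le2^d\le4B\ell$.

A given word of $[Q]^\ell$ agrees in more than $\delta\ell$ positions with at most a fraction
$2^\ell Q^{-\delta\ell}\le2^{-2\ell}<1/B$ of all words. So we can greedily choose selectors
$\sigma_0,\dots,\sigma_{B-1}$, any two of which agree in at most $\delta\ell$ positions.

\emph{Step 2 (the points).} A point is indexed by a \emph{row} $(g,i)\in[Q]\times[P]$, a
\emph{block} $\beta\in\{0,\dots,B-1\}$ and a \emph{position} $j\in[\ell]$. Let
$z(\beta,j)\in\cube d$ list the binary digits of $\beta$ and of $j-1$. The set $X$ consists of the
distinct vectors
\[
x(g,i,\beta,j)=\bigl(\ \ee_{(g,i)},\ \ \ee_{(j,\sigma_\beta(j))},\ \ \ee_g\otimes z(\beta,j)\ \bigr).
\]
Its dimension is $D=Q(P+\ell+d)=O_\varepsilon(\log m)$, and
$D+1\le Q(P+3d)\le(1+3\varepsilon)QP$. Since $|X|=QPB\ell$, for large $m$ we have
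\[
\frac{|X|}{D+1}\ \ge\ \frac{B\ell}{1+3\varepsilon}\ \ge\ (1-5\varepsilon)\,m\log m .
\]
The following functions are linear in $x$ on $X$: any function of the row; any function of
$(j,\sigma_\beta(j))$; and $\varphi_g(z(\beta,j))$, for any affine functions
$\varphi_1,\dots,\varphi_Q$. The last kind includes $\beta$ and each of its digits.

\emph{Step 3 (matching units to blocks).} Fix $f:X\to\{0,1\}$. In each row it prescribes a target
in $\cube\ell$ for every block. Draw independent uniform tables $w_1,\dots,w_B$, shared by all rows.
In row $(g,i)$, for $t=1,\dots,B$ in turn, let $\pi_{g,i}(t)$ be the unused block $\beta$ for which
$w_t[\beta]$ is closest to the target of $\beta$. Break ties by the least index. Then $\pi_{g,i}$ is
a bijection from $[B]$ to the blocks. Define
\[
\tilde f(g,i,\beta,j)=w_t(j,\sigma_\beta(j)),\qquad\text{where }t=\pi_{g,i}^{-1}(\beta).
\]

Consider one row. In each of the first $B-2^\ell$ steps, at least $2^\ell$ blocks are unused, and
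the set of unused blocks depends only on earlier tables. By Lemma~\ref{lem:fit}, the number of errors
made in such a step has conditional mean at most $\eta\ell/3$. By Azuma--Hoeffding, these steps make
more than $2\eta B\ell/3$ errors in total with probability at most $e^{-2\eta^2B/9}$. The last
$2^\ell$ steps make at most $\ell2^\ell\le\eta B\ell/3$ errors for large $m$.

There are only $QP=O_\varepsilon(\log m)$ rows. So for large $m$ we can fix the tables in such a way
that, in every row, $\tilde f$ differs from $f$ at no more than $\eta B\ell\le\eta2^d$ points.

\emph{Step 4 (the staircase).} By Step~2, the function
\[
h_t(g,i,\beta,j)=\one\bigl[\pi_{g,i}(t)+w_t(j,\sigma_\beta(j))-\beta-1\ge0\bigr]
\]
is a threshold function on $X$. It equals $1$ if $\pi_{g,i}(t)>\beta$, it equals
$w_t(j,\sigma_\beta(j))$ if $\pi_{g,i}(t)=\beta$, and it equals $0$ otherwise. Exactly $B-1-\beta$
indices $t$ fall under the first case. Hence
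\[
\tilde f=\sum_{t=1}^Bh_t+\beta-(B-1).
\]
The term $\beta-(B-1)$ is a fixed linear combination of the digits of $\beta$ and the constant $1$.
So $\tilde f$ uses at most $B+d+1$ threshold functions, with coefficients that do not depend on $f$.

\emph{Step 5 (correcting the errors).} For each sign, let $E^\pm_{g,i}\subseteq\cube d$ be the set
of $z(\beta,j)$ at which $f-\tilde f=\pm1$ in row $(g,i)$. It has at most $\eta2^d$ points. By
Theorem~\ref{thm:flats}(ii), padding with empty flats, we can partition it into exactly
$T=\lfloor K\sqrt\eta\,2^d/d^2\rfloor$ flats. Let $\varphi^\pm_{g,i,\tau}$, for $\tau\in[T]$, be
affine functions with these zero sets. Let $M$ exceed all their absolute values on $\cube d$.

For each sign, each $i_0\in[P]$ and each $\tau\in[T]$, put
\[
\Phi^\pm_{i_0,\tau}(g,i,\beta,j)=\varphi^\pm_{g,i_0,\tau}\bigl(z(\beta,j)\bigr)+M\,\one[i\ne i_0].
\]
This function is linear on $X$ by Step~2. It vanishes exactly when $i=i_0$ and $z(\beta,j)$ lies in
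the $\tau$th flat of $E^\pm_{g,i_0}$. Therefore
\[
f-\tilde f=\sum_{i_0,\tau}\Bigl(\one[\Phi^+_{i_0,\tau}=0]-\one[\Phi^-_{i_0,\tau}=0]\Bigr).
\]
By Proposition~\ref{prop:basic}(c), this uses $4PT$ threshold functions with fixed coefficients
$\pm1$, and
\[
4PT\ \le\ 4\cdot\frac{2d}\varepsilon\cdot\frac{K\sqrt\eta\cdot4B\ell}{d^2}
\ \le\ \frac{32K\sqrt\eta}\varepsilon\,m\ =\ \frac{\varepsilon m}2 .
\]
The total number of threshold functions is at most $B+d+1+\varepsilon m/2\le m$ for large $m$. Give
any remaining units the coefficient zero.
\end{proof}

\subsection{Exact asymptotics of the VC dimension (Theorem~\ref{thm:sharp})}\label{app:sharp}

\begin{proof}
Fix a small $\varepsilon>0$. In both parts, all of $n_0,\dots,n_{L-1}$ tend to infinity.

\emph{Upper bound, for real inputs.} Put $W_k=(n_{k-1}+1)n_k$ and $V=\sum_{k=1}^LW_k\log n_k$. Since
$n_L=1$, we have $V=(1+o(1))\sum_{k<L}n_{k-1}n_k\log n_k$. Let $N=\lceil(1+\varepsilon)V\rceil$. Apply
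\eqref{eq:cover} to one unit after another. The logarithm of the number of labellings of any $N$
points is at most
\[
\sum_{k=1}^LW_k\log\Bigl(e\Bigl(1+\frac{n_kN}{W_k}\Bigr)\Bigr)
\ \le\ V+N\sum_{k=1}^L\psi(W_k/N),
\]
where $\psi(x)=x\log(e+e/x)$. For $k<L$ we have $W_k/N\le1/\log n_k\to0$. Also $W_L\le W_{L-1}$, so
$W_L/N\to0$. Since $\psi(x)\to0$ as $x\to0$, the bound is $V+o(N)$. This is eventually less than $N$,
so no $N$ points are shattered.

\emph{Lower bound in (i).} Take $X$ from Proposition~\ref{prop:store}, and let
$s=\lfloor n/(D+1)\rfloor$. By Proposition~\ref{prop:basic}(d), every Boolean function on $sX$ has
the form $\sum_tc_th_t$. So $(n,m,1)$ shatters $sX$, padded with zero coordinates. Since $D=o(n)$,
this set has at least $(1-\varepsilon-o(1))\,nm\log m$ points.

\emph{Lower bound in (ii).} We give every hidden layer its own set of inputs to memorize.

\emph{Step 1 (the sets).} Put $n'_k=\lfloor(1-\varepsilon)n_k\rfloor$ for $0\le k<L$. For
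$1\le k<L$, apply Proposition~\ref{prop:store} with $m=n'_k$. This gives $X_k\subseteq\cube{D_k}$ and
coefficients $c^k_t$. Let $s_k=\lfloor n'_{k-1}/(D_k+1)\rfloor$ and $Y_k=s_kX_k$. As in (i), every
Boolean function on $Y_k$ has the form $\sum_tc^k_th_t$, and
\[
|Y_k|\ \ge\ (1-3\varepsilon-o(1))\,n_{k-1}n_k\log n_k .
\]

\emph{Step 2 (the inputs).} In each layer $j$ with $0\le j<L$, call $n'_j$ of the coordinates
\emph{work units}. Among the others, reserve a \emph{bus}, which every hidden layer copies unchanged,
and one \emph{answer unit}. The output is the answer unit of layer $L$. The bus has one segment of
length $1+\lceil\log s_k\rceil+D_k$ for each $1\le k<L$. Its total length is
$O_{\varepsilon,L}(\log n_+)=o(n_-)$, so it fits.

For each $k$ and each $(u,x)\in[s_k]\times X_k$, create one input of \emph{type} $k$. Its $k$th bus
segment holds a flag $1$, the binary code of $u$, and $x$. If $k=1$, its work coordinates hold
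$\ee_u\otimes(1,x)$. All its other coordinates are zero. This gives $\sum_k|Y_k|$ distinct inputs.
Fix a labelling $f$ of them, and write its restriction to type $k$ as $\sum_tc^k_th^k_t$ on $Y_k$.

\emph{Step 3 (work units).} On an input of type $k$, we arrange that the work units of layer $j$ hold
zero if $j<k-1$, the vector $\ee_u\otimes(1,x)$ if $j=k-1$, and the values $h^k_t$ if $j=k$. Nothing
is required for $j>k$. This holds in layer $0$. Suppose it holds in layer $j-1$.

The flags let a unit of layer $j$ have a separate bias for each type. Give its $t$th work unit the
weights of $h^j_t$ on the work units below, and the bias of $h^j_t$ for type $j$. If $j+1<L$, also
give it the weights on segment $j+1$, and the bias for type $j+1$, of the conjunction that computes
the $t$th coordinate of $\ee_u\otimes(1,x)$. For a padding coordinate, use the constant $0$. For all
types above $j+1$, give it the bias $-1$. Its other weights are zero.

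These choices do not interfere. On type $j$, segment $j+1$ is zero. On types above $j$, the work
units of layer $j-1$ are zero. On types above $j+1$, both are zero.

\emph{Step 4 (answer units).} Let $A_j$ be the answer unit of layer $j$, with $A_1=0$. For
$2\le j\le L$, let $v_t$ be the work units of layer $j-1$, and let $\chi$ be the flag of type $j-1$.
With $M=1+\sum_t|c^{j-1}_t|$, put
\[
A_j=\one\Bigl[\sum_tc^{j-1}_tv_t-\tfrac12+2MA_{j-1}-M(1-\chi)\ge0\Bigr].
\]
We claim that $A_j=f$ on types below $j$, and $A_j=0$ on the other types. Argue by induction on $j$.
On type $j-1$ we have $\chi=1$ and $A_{j-1}=0$, so the expression inside the bracket is $f-\frac12$.
On any other type we have $\chi=0$ and $|\sum_tc^{j-1}_tv_t-\frac12|<M$, so $A_j=A_{j-1}$. This
proves the claim.

Hence $A_L=f$ on all the inputs, and $\VC(\nn)\ge\sum_k|Y_k|$. Letting $\varepsilon\to0$ completes
both parts.
\end{proof}

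\end{document}
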